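# The double-logarithmic number of steps of thresholding algorithms with feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null space tuning with hard thresholding and feedback (NST+HT+FB) is known to recover an $s$-sparse Gaussian signal in $O(\ln s)$ steps under a preconditioned restricted isometry condition. This paper determines the number of steps when the $M\times N$ measurement matrix is Gaussian as well. Let $m=M/\ln(eN/s)$, let $m/s$ exceed a constant, and let $M/N$ stay away from $0$ and $1$. The convergence is then superlinear of order exactly $3/2$, and the number of steps is concentrated on at most two consecutive integers near $\log_{3/2}(\ln m/\ln(m/s))$. For signal entries with small-ball exponent $\beta$, the order is $1+\beta/2$. The same results hold for hard thresholding pursuit, including the case $M\ll N$. No resampling is used. It is also shown that the bound $O(\ln s)$ cannot be improved under the isometry condition alone.

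## 1. Introduction

Compressive sensing seeks an $s$-sparse vector $x\in\mathbb R^N$ from measurements
$$y=Ax,\qquad A\in\mathbb R^{M\times N},\quad M\le N .$$
Searching through all supports is intractable, and the practical methods rely on convex relaxation, greedy selection or thresholding [1, 2]. The last family includes iterative hard thresholding [3], subspace pursuit [4], hard thresholding pursuit (HTP) [5], and the NST+HT+FB algorithm of Li, Liu and Mi [7] with its later variants [9]. Those that solve a least squares problem at each step reach $x$ exactly, so their cost is governed by a finite number of iterations.

Han, Li, Song and Wang [8] estimated this number for NST+HT+FB under the condition $\delta_{2s}^2+2\gamma_{3s}^2<1$. They obtained $O(s)$ steps for all signals and $O(\ln s)$ steps for a Gaussian signal. Separately, they studied an adaptive scheme with a Gaussian matrix and a signal of bounded dynamic range. Bounds of the same types for HTP are due to Foucart [5] and to Bouchot, Foucart and Hitczenko [6]; see also [10]. All these logarithmic bounds come from a linear rate of convergence. Thus [8] exploits randomness in the signal or in the matrix. *How many steps are needed when both are random?*

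We show that the answer is exponentially smaller, and we determine it to within one step. For Gaussian signals the number of steps is essentially
$$\left\lceil \log_{3/2}\frac{\ln m}{\ln (m/s)}\right\rceil,\qquad m=\frac{M}{\ln(eN/s)} .$$
Theorem 5.5 gives the precise statement, which also covers HTP. When $s$, $M$ and $N$ are proportional, the count is $\ln\ln s/\ln(3/2)+O(1)$. Proposition 6.1 shows that no such improvement follows from isometry constants of order $3s$.

The exponent $3/2$ has appeared for alternating minimization, in work of Ghosh and Ramchandran [11] on mixed regression and of Chandrasekher, Pananjady and Thrampoulidis [12] on phase retrieval. The counting heuristic behind it is the same as here, but those analyses use fresh measurements at every step. Reuse of a Gaussian matrix is usually handled by Bolthausen's conditioning method [13, 14]. Celentano, Cheng, Pananjady and Verchand [15] extended that method to implicit updates, under Lipschitz and smoothness assumptions that support selection does not satisfy. Our main tool, Lemma 4.2, is a change-of-variables inequality that allows both exact linear solves and discontinuous selections.

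The notation is as follows. The support of $x$ is $S$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and is identified with an element of $\mathbb R^T$ when convenient. We write $A_T$ for a column submatrix, $Q_{JJ}$ for a principal submatrix, and $P_V$ for the orthogonal projection onto $V$. Unmarked norms are Euclidean or operator norms.

## 2. The framework of NST+HT+FB with random data

Starting from $u^0=0$ and $T_0=\emptyset$, consider the iteration
$$
\begin{cases}
x^{k+1}=u^k+A^*B(y-Au^k),\\
T_{k+1}=\text{the indices of the $s$ largest entries of }|x^{k+1}|,\\
u^{k+1}=\arg\min\{\|y-Au\|:\operatorname{supp}u\subseteq T_{k+1}\}.
\end{cases}\tag{2.1}
$$
Ties are broken in favour of smaller indices. For $B=(AA^*)^{-1}$ we have $Ax^k=y$, so that
$$u^k_{T_k}=x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c}.$$
This is the feedback step, and (2.1) is NST+HT+FB. For $B=I$, (2.1) is HTP. The quantity of interest is
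$$n=\min\{k:u^k=x\}.$$

Except in Section 6, $A$ has independent $\mathcal N(0,1/M)$ entries. Put $\tau=M/N$. Two settings are treated together.

* **(N)** $B=(AA^*)^{-1}$, and $\alpha\le\tau\le1-\alpha$ for a fixed $\alpha>0$. Here we put $\mu=\tau$.
* **(H)** $B=I$, and $0<\tau\le1$ is arbitrary. Here we put $\mu=1$.

The set $S$ is fixed, with $|S|=s$. The entries $x_i$, $i\in S$, are independent of $A$ and are independent copies of a variable $X$. We assume that $\mathbb EX^2<\infty$ and that, for some $\beta>0$,
$$ct^\beta\le\Pr(|X|\le t)\le Ct^\beta\qquad(0<t\le1).\tag{2.2}$$
Gaussian, uniform and Laplace entries have $\beta=1$. We write
$$a=\frac1\beta,\quad \kappa=1+\frac\beta2,\quad L=\ln\frac{eN}s,\quad m=\frac ML,\quad \varepsilon=\sqrt{\frac sm},\quad \ell=\ln\frac ms,\quad \nu=\log_\kappa\frac{\ln m}{\ell}.$$

Constants $c,C>0$ depend only on $\alpha$ and the law of $X$, and unnumbered constants may change from line to line. We assume $m\ge C_0s$, where $C_0$ is chosen last. Hence $\varepsilon$ is as small, and $\ell$ and $L$ are as large, as required. "With high probability" means with probability tending to $1$ as $s\to\infty$, uniformly in $M$ and $N$. Only the steps up to $\bar k=\lceil\nu\rceil+2$ will matter, and $\bar k\le C\ln\ln s$.

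The following heuristic explains $\kappa$. If the $d$ smallest entries are missed, their norm is about $\sqrt d\,(d/s)^a$. If this error spread like fresh noise, the next threshold would be about $\sqrt{d/m}\,(d/s)^a$. The number $d'$ of entries below it would satisfy $d'/m\approx(d/m)^\kappa$. The work lies in justifying this when the missed entries depend on $A$.

## 3. Preliminary results

**Definition 3.1** [1, 7]. The restricted isometry constant and its preconditioned version are
$$\delta_t=\max_{|J|\le t}\|I-A_J^*A_J\|,\qquad \gamma_t=\max_{|J|\le t}\|I-A_J^*(AA^*)^{-1}A_J\| .$$

Taking a trace gives $\gamma_1\ge1-\tau$. The condition of [8] therefore forces $\tau>1-1/\sqrt2$, so a lower bound on $\tau$ as in (N) is already implicit there.

Let $K=A^*A$ and $G=A^*BA$. The letter $Q$ ranges over the three matrices $I,K,G$, and we put $\mu_I=\mu_K=1$ and $\mu_G=\mu$.

**Definition 3.2.** A matrix is *generic* if it has rank $M$ and any $s$ of its columns are independent. It is *good* if, in addition,
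$$\|A\|\le3/\sqrt\tau,\qquad\|A\|_F^2\le2N,\qquad\|B\|\le C,$$
and, for all $Q$ and all $|J|\le4s$,
$$\|Q_{JJ}-\mu_QI\|\le C\varepsilon,\qquad\|\tau(K^2)_{JJ}-(1+\tau)I\|\le C\varepsilon .\tag{3.1}$$

**Lemma 3.3.** *With high probability, $A$ is good.*

**Proof.** The singular values of $A$ are within $1+t$ of $\tau^{-1/2}$ with probability at least $1-2e^{-Mt^2/2}$ [2, Theorem 9.26]. This bounds $\|A\|$ and $\|B\|$. The Frobenius bound is a chi-square estimate.

Fix a unit vector $w$. By rotation invariance, $\xi=\langle w,Kw\rangle$ has law $\chi^2_M/M$, and $\tau\|Kw\|^2$ has the law of $\xi(\tau\xi+\chi^2_{N-1}/N)$. In (N), $\langle w,Gw\rangle$ has the law of $\chi_M^2/(\chi_M^2+\chi^2_{N-M})$. Each quadratic form in (3.1) therefore deviates from its stated centre by more than $t\le1$ with probability at most $Ce^{-cMt^2}$. Take a union bound over $1/4$-nets on all supports of size $4s$. There are at most $e^{CsL}$ net points, and $M\varepsilon^2=sL$. ∎

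**Lemma 3.4.** *With high probability, $\|x\|^2\le Cs$ and*
$$\|x_J\|\ge c\sqrt d\left(\frac{d}{s\ln(es/d)}\right)^a\qquad\text{for all }J\subseteq S\text{ with }|J|=d\ge1.\tag{3.2}$$

**Proof.** The first claim is the law of large numbers. Let $x_{(j)}$ be the $j$th smallest nonzero modulus. By (2.2), $\Pr(x_{(j)}\le t)\le(Cst^\beta/j)^j$. For $t^\beta=cj/(s\ln(es/j))$ this is at most $(2\ln(es/j))^{-j}$, and the sum over $j$ tends to zero. Finally, $\|x_J\|\ge\sqrt{d/2}\,x_{(\lceil d/2\rceil)}$. ∎

A signal with these two properties is called *regular*. Put
$$h^k=x-u^k,\qquad D_k=S\setminus T_k,\qquad d_k=|D_k|,\qquad\sigma_k=\|x_{D_k}\| .$$
For $w$ vanishing on $T$, let
$$h(A,T,w)=w-(A_T^*A_T)^{-1}A_T^*Aw .$$
Then $h^k=h(A,T_k,x_{D_k})$ and $x^{k+1}=x-h^k+Gh^k$. The error that leaks onto a set $J$ is measured by
$$E_k(J)=\sum_Q\|(Qh^k-\mu_Qx_{D_k})_J\| .$$
The next lemma is the usual linear analysis, as in [5, 8].

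**Lemma 3.5.** *Let $A$ be good and $x$ regular. If $|T|,|J|\le s$, and $w$ is $s$-sparse and vanishes on $T$, then $h=h(A,T,w)$ satisfies*
$$\|h-w\|+\|(Qh-\mu_Qw)_J\|\le C\varepsilon\|w\|.\tag{3.3}$$
*Moreover, for all $k\ge0$,*
$$\mu\sigma_{k+1}\le E_k(D_{k+1})+E_k(T_{k+1}\setminus S),\tag{3.4}$$
$$\sigma_k\le\|h^k\|\le2\sigma_k,\qquad\sigma_{k+1}\le C\varepsilon\sigma_k,\qquad d_k\le\varepsilon^{ck}s .\tag{3.5}$$
*The set $\Sigma=S\cup\bigcup_kT_k$ has at most $2s$ elements.*

**Proof.** By (3.1), $\|A_T^*Aw\|\le C\varepsilon\|w\|$ and $\|(A_T^*A_T)^{-1}\|\le2$. Together with $Qh-\mu_Qw=(Q-\mu_QI)h+\mu_Q(h-w)$, this gives (3.3).

On any set $J$, the vector $x^{k+1}$ differs from $x-(1-\mu)x_{D_k}$ by at most $E_k(J)$ in norm. The sets $D_{k+1}$ and $T_{k+1}\setminus S$ have equal size, and thresholding gives $\|x^{k+1}_{D_{k+1}}\|\le\|x^{k+1}_{T_{k+1}\setminus S}\|$. This proves (3.4). The first two claims of (3.5) follow from (3.3) and (3.4).

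Since $\ln(es/d)\le s/d$, (3.2) yields
$$c(d_k/s)^{1/2+2a}\le\sigma_k/\sqrt s\le C(C\varepsilon)^k .$$
This gives the third claim, and then $|\Sigma|\le s+\sum_{k\ge1}d_k\le2s$. ∎

## 4. Related preliminaries on rotations

In this section $x$ is fixed, and all iterates are regarded as functions of $A$. Replacing $A$ by $AU$, with $U$ orthogonal, leaves $B$ unchanged and replaces $Q$ by $U^*QU$. Define
$$H_k=\operatorname{span}(h^0,\dots,h^{k-1}),\qquad W_k=H_k+KH_k+GH_k .$$
Then $\dim W_k\le3k$. This small space certifies the first $k$ selections.

**Lemma 4.1.** *Let $A$ and $AU$ be generic, where $U$ is orthogonal and fixes $W_k(A)$ pointwise. Then $A$ and $AU$ produce the same sets $T_1,\dots,T_k$ and the same space $W_k$.*

**Proof.** Suppose that $T_j$ is the same for some $j<k$. The vector $h^j$ is the unique $h$ that equals $x$ off $T_j$ and satisfies $(Kh)_{T_j}=0$. Since $U^*QUh^j=Qh^j$ for each $Q$, the vectors $h^j$, $Kh^j$ and $Gh^j$ are the same for both matrices. Hence so are $x^{j+1}$ and $T_{j+1}$. ∎

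The vectors $h^j$ solve equations involving $A$. For this reason the conditional law of $A$ given these vectors need not be invariant under rotations fixing $W_k$. The next lemma shows that invariance holds up to a factor $C^k$, in the form that we need. For orthonormal $p,q$, let
$$R_\theta(p,q)=I+(\cos\theta-1)(pp^*+qq^*)+\sin\theta\,(pq^*-qp^*).$$
This is the plane rotation sending $q$ to $\cos\theta\,q+\sin\theta\,p$.

**Lemma 4.2.** *To each generic $A$ assign a subspace $W(A)$ of dimension at most $r$ and orthonormal vectors $p(A),q(A)\perp W(A)$, with $p$ and $q$ semialgebraic in $A$. Assume that $(W,p,q)(AU)=(W,p,q)(A)$ whenever $U$ is orthogonal, $U$ fixes $W(A)$ pointwise, and $AU$ is generic. Put*
$$\Phi_\theta(A)=AR_\theta(p(A),q(A)).$$
*Let $\mathcal E,\mathcal E'$ be Borel sets of generic matrices. Suppose that $\Phi_\theta(A)\in\mathcal E'$ whenever $A\in\mathcal E$, $\theta\in[\pi/4,3\pi/4]$ and $\Phi_\theta(A)$ is generic. Then*
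$$\Pr(\mathcal E)\le C^{r+1}\Pr(\mathcal E').$$

**Proof.** A semialgebraic map is $C^1$ on an open set of full measure [17]. Fix $A$ in this set, and write $R=R_\theta(p(A),q(A))$. The differential of $\Phi_\theta$ at $A$ is
$$\dot A\mapsto(\dot A+A\,\Gamma_\theta\dot A)R,\qquad\Gamma_\theta\dot A=dR[\dot A]\,R^* .$$

Let $\Pi$ be the projection onto $\{p,q\}^\perp$. Let $\mathcal T$ be the space of skew-symmetric matrices $\Xi$ with $\Pi\Xi\Pi=0$. The matrix $dR\,R^*$ is skew-symmetric, $R^*\Pi=\Pi$, and the formula for $R$ gives $\Pi\,dR\,\Pi=0$. So $\Gamma_\theta$ takes values in $\mathcal T$. By Sylvester's determinant identity, the absolute Jacobian of $\Phi_\theta$ at $A$ is $|\mathcal J_A(\theta)|$, where $\mathcal J_A(\theta)$ is the determinant of
$$\mathcal T\to\mathcal T,\qquad\Xi\mapsto\Xi+\Gamma_\theta(A\Xi).$$

Every $\Xi\in\mathcal T$ maps $W$ into $\operatorname{span}(p,q)$. Hence $\mathcal T_0=\{\Xi\in\mathcal T:\Xi W=0\}$ has codimension at most $2r$ in $\mathcal T$. For $\Xi\in\mathcal T_0$, the vectors $p,q$ are constant along the curve $Ae^{t\Xi}$ for small $t$, so $\Gamma_\theta(A\Xi)=0$. Thus $\mathcal J_A(\theta)$ is a determinant on $\mathcal T/\mathcal T_0$. This space does not depend on $\theta$, and the entries of the determinant are trigonometric polynomials of degree at most $2$. Therefore $\mathcal J_A$ is a trigonometric polynomial of degree at most $4r$. Also $\mathcal J_A(0)=1$, because $\Gamma_0=0$.

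We next use an inequality of Remez type. The function $e^{4ri\theta}\mathcal J_A(\theta)$ is a polynomial of degree at most $b=8r$ in $e^{i\theta}$. Interpolate it at the angles $\theta+j\eta$, $0\le j\le b$, where $\eta=\pi/(2b+2)$. The $j$th and $l$th nodes are at distance at least $|j-l|/(b+1)$. So the Lagrange coefficients at the point $1$ have modulus at most $(2b+2)^b/(j!(b-j)!)\le C^{r+1}$. Averaging over $\theta\in[\pi/4,\pi/4+\eta]$ gives
$$1\le C^{r+1}\int_{\pi/4}^{3\pi/4}|\mathcal J_A(\theta)|\,d\theta.\tag{4.1}$$

Let $\mathcal E_\theta$ be the set of $A\in\mathcal E$ for which $\Phi_\theta(A)$ is generic. By hypothesis, $\Phi_{-\theta}\Phi_\theta(A)=A$ on $\mathcal E_\theta$, so $\Phi_\theta$ is injective there. It also preserves the value of the Gaussian density. The change-of-variables formula gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_\theta}|\mathcal J_A(\theta)|\big]\le\Pr(\mathcal E')\qquad(\pi/4\le\theta\le3\pi/4).$$
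Genericity is the nonvanishing of a polynomial, so each $A\in\mathcal E$ belongs to $\mathcal E_\theta$ for all but finitely many $\theta$ in this interval. Integrating (4.1) over $\mathcal E$ and applying Fubini's theorem completes the proof. ∎

To rotate a sparse direction, we need it to be nearly orthogonal to $W_k$. This is measured by
$$\Lambda_k(J)=\sup\Big\{\sum_Q\|(Qh)_J\|:\ h\in H_k,\ \|h\|\le1\Big\}.$$

**Lemma 4.3.** *Let $A$ be good and $x$ regular. Let $v$ be a unit vector supported on $J$, and put $f=P_{W_k}v$. Then $\|f\|+\|Af\|\le C\Lambda_k(J)$.*

**Proof.** Write $\Lambda=\Lambda_k(J)$ and $f=w_0+\sqrt\tau Kw_1+Gw_2$ with $w_i\in H_k$, taking $w_2=0$ in (H). All the $w_i$ are supported on $\Sigma$. In (N) we have $G^2=G$ and $GK=K$. By (3.1), up to an error $C\varepsilon\sum\|w_i\|^2$, the quantity $\|f\|^2$ equals
$$
\begin{aligned}
&(1-\tau)\|w_0\|^2+\tau\|w_1\|^2+\|w_1+\sqrt\tau(w_0+w_2)\|^2&&\text{in (N)},\\
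&\|w_0+\sqrt\tau w_1\|^2+\|w_1\|^2&&\text{in (H)}.
\end{aligned}
$$
Both forms are at least $c\sum\|w_i\|^2$. Since $\|f\|^2=\langle v,f\rangle\le\Lambda\sum\|w_i\|$, the norms of $f$ and of all the $w_i$ are at most $C\Lambda$.

In (N), $\|A\|\le C$ and we are done. In (H), $Kw_1\in W_k$, so
$$\sqrt\tau\|Kw_1\|^2=\langle v,Kw_1\rangle-\langle w_0,Kw_1\rangle\le C\Lambda\|w_1\|\le C\Lambda\sqrt\tau\|Kw_1\| .$$
Hence $\|Kw_1\|\le C\Lambda$, and $\|Af\|\le\|Aw_0\|+\sqrt\tau\|A\|\|Kw_1\|\le C\Lambda$. ∎

On the set $Z_k=(T_1\cup\dots\cup T_k)^c$ of indices never selected, there is an exact symmetry. The following lemma is an instance of the conditioning method of [13, 14], in the rotational form used in [16].

**Lemma 4.4.** *On an enlarged probability space there are independent standard Gaussian vectors $g^1,\dots,g^{\bar k}\in\mathbb R^N$, independent of $x$, such that almost surely*
$$x^{k+1}_{Z_k}\in\operatorname{span}\big(x_{Z_k},g^1_{Z_k},\dots,g^{k+1}_{Z_k}\big)\qquad(0\le k<\bar k).\tag{4.2}$$

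**Proof.** Condition on $x$. Suppose that $g^1,\dots,g^k$ have been constructed, and let $\mathcal F_k$ be generated by them and by $x^1,\dots,x^k$. Let $V_k$ be the space of vectors supported on $Z_k$ and orthogonal to $x,g^1,\dots,g^k$. By the earlier cases of (4.2), $V_k$ is orthogonal to $x^1,\dots,x^k$. Let $O(V_k)$ be the group of orthogonal maps that fix $V_k^\perp$ pointwise.

We also maintain the following claim, which is clear for $k=0$: given $\mathcal F_k$, the law of $A$ is invariant under $A\mapsto AU$ for $U\in O(V_k)$. Such a replacement preserves $y$, $B$ and $A_{T_j}$ for $j\le k$. By (2.1), it preserves $x^1,\dots,x^k$ and replaces $x^{k+1}$ by $U^*x^{k+1}$.

Take a fresh standard Gaussian vector $\tilde g$ and set
$$g^{k+1}=P_{V_k^\perp}\tilde g+\|P_{V_k}\tilde g\|\frac{P_{V_k}x^{k+1}}{\|P_{V_k}x^{k+1}\|},$$
or $g^{k+1}=\tilde g$ if the denominator vanishes. The direction in this formula is uniform in $V_k$, so $g^{k+1}$ is standard Gaussian given $\mathcal F_k$. It satisfies (4.2).

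The pair $(x^{k+1},g^{k+1})$ is equivariant under $(A,\tilde g)\mapsto(AU,U^*\tilde g)$. Conditioning a law that is invariant under a compact group on an equivariant function leaves it invariant under the stabilizer of the observed value. Here that stabilizer contains $O(V_{k+1})$, which proves the claim for $k+1$. Finally, the conditional law of the $g^j$ does not depend on $x$, so they are independent of $x$. ∎

## 5. The number of iterations for Gaussian matrices

### 5.1. The upper bound

Let $\psi(d)=\sqrt{d\ln(es/d)/m}$, with $\psi(0)=0$. This function increases on $[0,s]$, and $\psi(s)=\varepsilon$. The first lemma shows that the leaked error cannot concentrate on a small set, except through the earlier iterates.

**Lemma 5.1.** *With high probability, for all $k\le\bar k$ and all $|J|\le s$,*
$$E_k(J)\le C\varepsilon\|x_J\|+C\sigma_k\big(\Lambda_k(J)+\psi(|J|)\big).$$

**Proof.** Fix a regular $x$, a step $k$ and one of the matrices $Q$. Write $T=T_k$, $W=W_k$ and $\sigma=\sigma_k$. By splitting $J$, it suffices to treat the *inner* case $J\subseteq T$ and the *outer* case $J\subseteq T^c$. Put
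$$w=x_{D_k\setminus J},\qquad h=h(A,T,w),\qquad\zeta=Qh .$$
By linearity and (3.3) applied to $x_{D_k\cap J}$,
$$\|(Qh^k-\mu_Qx_{D_k})_J\|\le\|\zeta_J\|+C\varepsilon\|x_J\| .$$
It remains to bound $\|\zeta_J\|$.

*Step 1: reduction to one direction.* Put $(N',Y)=(s,T)$ in the inner case and $(N',Y)=(N,(T\cup S)^c)$ in the outer case. A *test* of size $d$ consists of $d$ positions in the increasing enumeration of $T$ (respectively $T^c$), and a point of a fixed $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. It determines a set $J$ and a unit vector $v$ supported on $J$, both as functions of $T$. There are at most $(eN'/d)^{3d}$ tests of size $d$. Moreover, $\|\zeta_J\|\le2\max|\langle v,\zeta\rangle|$, where the maximum is over the tests that give $J$.

Fix a test. Put $\Lambda=\Lambda_k(J)$, $\psi=\psi(d)$ and $t^2=20d\ln(eN'/d)$. Let $\mathcal B$ be the set of good matrices with
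$$|\langle v,\zeta\rangle|>C_2\sigma(\Lambda+\psi).$$
We show that, for a large constant $C_2$,
$$\Pr(\mathcal B)\le C^{k+1}e^{-t^2/2}.\tag{5.1}$$
Since $(eN'/d)^d\ge s$ and $C^{\bar k}$ is at most a power of $\ln s$, a union bound over all tests, $d$, $k$ and $Q$ then proves the lemma.

By (3.3), $|\langle v,\zeta\rangle|\le\sigma$ for good matrices. Hence $\Lambda<1/C_2$ on $\mathcal B$. The constants $C$ below do not depend on $C_2$.

*Step 2: a random partner direction.* For generic $A$, let $V$ be the space of vectors supported on $Y$ and orthogonal to $W$ and $v$. Then $\dim V\ge N'/2$ for large $s$. With an independent standard Gaussian vector $g$, put
$$q=\frac{P_Vg}{\|P_Vg\|},\qquad p=\frac{v-P_Wv}{\|v-P_Wv\|}.$$
If a denominator vanishes, choose the corresponding vector by a fixed Gram–Schmidt rule, keeping $q\in V$ and $p\perp W,q$. For each $g$, these vectors are semialgebraic in $A$ and depend only on $(W,T)$. By Lemma 4.1, they satisfy the hypothesis of Lemma 4.2 with $r=3k$.

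Put $\Theta(A)=t\sqrt{2/N'}\,\|\zeta_Y\|$, and define
$$\mathcal E_g'=\{A\text{ generic}:|\langle q,\zeta\rangle|>\Theta(A)\},\qquad\mathcal E_g=\{A\in\mathcal B\setminus\mathcal E_g':\|Aq\|\le4\}.$$
For fixed $A$, the vector $q$ is uniform on the unit sphere of $V$. Hence $\Pr_g(A\in\mathcal E'_g)\le2e^{-t^2/2}$. For good $A$, we have $\|Aq\|\le2$ in the inner case, and $\mathbb E_g\|Aq\|^2\le\|A\|_F^2/\dim V\le4$ in the outer case. So $\Pr_g(A\in\mathcal E_g)\ge1/2$ for every $A\in\mathcal B$.

Step 3 verifies the remaining hypothesis of Lemma 4.2 for $\mathcal E_g$ and $\mathcal E'_g$. Then (5.1) follows from
$$\Pr(\mathcal B)\le2\,\mathbb E_g\Pr(\mathcal E_g)\le2C^{3k+1}\,\mathbb E_g\Pr(\mathcal E'_g).$$

*Step 3: the rotation.* Let $A\in\mathcal E_g$ and $\theta\in[\pi/4,3\pi/4]$, and suppose that $A'=AR_\theta(p,q)$ is generic. By Lemma 4.1, $A'$ has the same $T,J,v,w,Y,q$ as $A$. Write $h'$ and $\zeta'$ for its vectors $h$ and $\zeta$.

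We compare $A'$ with $\tilde A=A\tilde R$, where $\tilde R=R_\theta(v,q)$. Lemma 4.3 gives $\|p-v\|+\|A(p-v)\|\le C\Lambda$. Since $\|Av\|\le2$ and $\|Aq\|\le4$, the formula for $R_\theta$ yields
$$\|A'-\tilde A\|\le C\Lambda.\tag{5.2}$$

The vectors $v$ and $q$ are orthogonal to $w$, and they are both supported on $T$ or both on $T^c$. So $\tilde R$ fixes $w$ and preserves $\mathbb R^T$. Consequently
$$\tilde h:=h(\tilde A,T,w)=\tilde R^*h,\qquad\tilde\zeta:=Q(\tilde A)\tilde h=\tilde R^*\zeta .$$
The matrix $\tilde A_T$ has the same singular values as $A_T$, which lie in $[1/2,2]$. Also $\|\tilde Aw\|\le2\sigma$. Since $\Lambda<1/C_2$ is small, (5.2) and the formula for $h(\cdot,T,w)$ give
$$\|h'-\tilde h\|+\|A'h'-\tilde A\tilde h\|\le C\Lambda\sigma .$$
The matrix $B$ is bounded and is the same for $A$, $A'$ and $\tilde A$. Therefore, for each choice of $Q$ and each unit vector $z$,
$$|\langle z,\zeta'-\tilde\zeta\rangle|\le C\Lambda\sigma(1+\|\tilde Az\|).\tag{5.3}$$

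We claim that
$$\Theta(A)+\Theta(A')\le C\sigma(\Lambda+\psi).\tag{5.4}$$
In the outer case, $\|\zeta\|$ and $\|\zeta'\|$ are at most $C\sigma/\sqrt\tau$, so the left side is at most $C\sigma t/\sqrt M$. This is at most $C\sigma\psi$, because $\ln(eN/d)\le L\ln(es/d)$. In the inner case, $\|\tilde\zeta_T\|=\|\zeta_T\|\le C\varepsilon\sigma$ by (3.3). Applying (5.3) to vectors supported on $T$ gives $\|\zeta'_T\|\le C(\varepsilon+\Lambda)\sigma$. Now (5.4) follows from $t\sqrt{2/s}=\sqrt{40}\,\psi/\varepsilon\le\sqrt{40}$.

Finally, $\langle q,\tilde\zeta\rangle=\cos\theta\langle q,\zeta\rangle+\sin\theta\langle v,\zeta\rangle$ and $\|\tilde Aq\|\le6$. By (5.3) and (5.4), for $C_2$ large enough,
$$|\langle q,\zeta'\rangle|\ge\frac{|\langle v,\zeta\rangle|}{\sqrt2}-\Theta(A)-C\Lambda\sigma>\Theta(A').$$
Thus $A'\in\mathcal E'_g$, as required. ∎

The next lemma replaces the contraction factor $\varepsilon=\psi(s)$ in (3.5) by the value of $\psi$ at the number of entries missed *after* the step.

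**Lemma 5.2.** *With high probability,*
$$\sigma_{k+1}\le C^{k+1}\psi(d_{k+1})\,\sigma_k\qquad(0\le k\le\bar k).$$

**Proof.** Assume the conclusions of Lemmas 3.3, 3.4 and 5.1. We prove by induction that, for a constant $C_3$,
$$\sigma_k\Lambda_k(J)\le\sqrt\varepsilon\,\|x_J\|+C_3^k\sigma_k\psi(|J|)\qquad(|J|\le s).\tag{5.5}$$
This holds for $k=0$, since $\Lambda_0=0$. Suppose that it holds for $k$. We may assume $\sigma_k>0$, since otherwise $\sigma_{k+1}=0$.

We have $\Lambda_k(D_k)\le1/4$. For $k\ge1$ this follows from (5.5) with $J=D_k$, because (3.5) gives $\psi(d_k)\le\varepsilon^{ck}$. Hence every unit vector $h\in H_k$ satisfies
$$|\langle h,h^k\rangle|\le\|h_{D_k}\|\sigma_k+C\varepsilon\sigma_k\le\tfrac12\|h^k\| .$$
Every unit vector of $H_{k+1}$ therefore has the form $h+bh^k/\|h^k\|$, with $h\in H_k$ and $\|h\|^2+b^2\le2$. By Lemma 5.1,
$$\Lambda_{k+1}(J)\le2\Lambda_k(J)+\frac{2\,(3\|x_J\|+E_k(J))}{\sigma_k}\le C\Big(\Lambda_k(J)+\psi(|J|)+\frac{\|x_J\|}{\sigma_k}\Big),$$
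where $C$ does not depend on $C_3$. Multiply by $\sigma_{k+1}$ and use $\sigma_{k+1}\le C\varepsilon\sigma_k$. This gives (5.5) for $k+1$ if $C_3$ is large and $\varepsilon$ is small.

Lemma 5.1 and (5.5) now give $E_k(J)\le C\sqrt\varepsilon\|x_J\|+C^{k+1}\sigma_k\psi(|J|)$. Insert this in (3.4), and absorb the term $C\sqrt\varepsilon\,\sigma_{k+1}$ into the left side. ∎

When $\sigma_k>0$, define $\rho_k$ by
$$\sigma_k=\sqrt s\,e^{-(a+1/2)(\rho_k-\ell)}.$$

**Lemma 5.3.** *With high probability, every $k\le\bar k$ with $\sigma_k>0$ satisfies*
$$\kappa^k(\ell-C\ln\ell)\le\rho_k\le\ln m+C\ln\ln m .$$

**Proof.** The sequence $\rho_k$ increases, and $\rho_0\ge\ell-C$. Put $f_k=\ln(m/d_k)\in[\ell,\ln m]$, so that $\ln(es/d_k)\le f_k$. By (3.2),
$$\rho_k\le f_k+C\ln f_k.\tag{5.6}$$
This gives the upper bound. It also gives $f_k-\ln f_k\ge\rho_k-C\ln\rho_k$: use monotonicity if $f_k\ge\rho_k$, and (5.6) otherwise.

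If $\sigma_{k+1}>0$, Lemma 5.2 yields
$$(a+\tfrac12)(\rho_{k+1}-\rho_k)\ge\tfrac12(f_{k+1}-\ln f_{k+1})-C(k+1).$$
Since $\kappa=(a+\frac12)/a$, these inequalities combine to
$$\rho_{k+1}\ge\kappa\rho_k-C(k+1+\ln\rho_{k+1}).$$
Put $r_k=\min(\ell,\rho_k/\kappa^k)$. Either $r_{k+1}=\ell$, or $\ln\rho_{k+1}\le\ln\ell+(k+1)\ln\kappa$. In both cases,
$$r_{k+1}\ge r_k-C(k+1+\ln\ell)\kappa^{-k-1}.$$
Summing gives $r_k\ge\ell-C\ln\ell$. ∎

### 5.2. The lower bound

**Lemma 5.4.** *There is a constant $C_4$ such that, with high probability, every $k\ge0$ with*
$$\kappa^k(\ell+C_4)\le\ln m-\ln\ln m\tag{5.7}$$
*satisfies $\sigma_k>0$ and $\rho_k\le\kappa^k(\ell+C)$.*

**Proof.** Condition (5.7) implies $k\le\nu$. Take the vectors of Lemma 4.4, and put $g_i=(g^1_i,\dots,g_i^{\bar k})$. There are $\omega_k\in\mathbb R$ and $\phi_k\in\mathbb R^{\bar k}$, supported on the first $k+1$ coordinates, such that
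$$x_i^{k+1}=\omega_kx_i+\langle\phi_k,g_i\rangle\qquad(i\in Z_k).\tag{5.8}$$

*Step 1: the threshold is high.* With high probability, the following hold for all unit vectors $\phi\in\mathbb R^{\bar k}$:

1. $\sum_i\langle\phi,g_i\rangle^2\le4N$;
2. at least $3s$ indices satisfy $\langle\phi,g_i\rangle\ge\sqrt L/2$.

The first statement is the usual norm bound for a Gaussian matrix. For the second, fix $\phi$. The number of indices with $\langle\phi,g_i\rangle\ge\sqrt L$ is binomial with mean at least $cNe^{-L/2}/\sqrt L\ge8sL$. So it is at least $4s$, except with probability $e^{-sL}$. Take a union bound over a net of mesh $\frac14\sqrt{s/N}$, which has at most $e^{C\bar kL}$ points. By the first statement, passing to the nearest net point changes at most $s$ of the inner products by more than $\sqrt L/2$.

Assume these statements, and that $A$ is good and $x$ is regular. For $i\notin\Sigma$ we have $x_i^{k+1}=(Gh^k)_i=\langle\phi_k,g_i\rangle$. Since $|\Sigma|\le2s$, at least $s$ entries of $x^{k+1}$ are at least
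$$\lambda_k=\tfrac12\sqrt L\,\|\phi_k\| .$$
Therefore no index with $|x_i^{k+1}|<\lambda_k$ belongs to $T_{k+1}$.

By (3.1), the quantity $\|Gh^k\|^2-\|(Gh^k)_\Sigma\|^2$ is at least $(\tau-\tau^2-C\varepsilon)\|h^k\|^2$ in (N), and at least $\|h^k\|^2/(2\tau)$ in (H). In both settings, $4N\|\phi_k\|^2\ge c\sigma_k^2/\tau$. That is,
$$\lambda_k\ge c\sigma_k/\sqrt m.\tag{5.9}$$

*Step 2: small entries with small noise.* Call $i\in S$ *$k$-quiet* if $|g_i^j|\le8^{-j}$ for all $j\le k+1$. This has probability at least $e^{-C(k+1)^2}$, and it implies $|\langle\phi_k,g_i\rangle|\le\lambda_k/3$. Define deterministic sequences by
$$b_0=\ell,\qquad b_{k+1}=\kappa b_k+C_5(k+1)^2,\qquad t_k=e^{-a(b_k-\ell)},$$
where $C_5$ is chosen below. By (2.2), there is a constant $\vartheta\in(0,1)$ with $\Pr(\vartheta t<|X|\le t)\ge ct^\beta$ for $t\le1$. Let $Y_k$ be the set of $k$-quiet indices with $\vartheta t_k<|x_i|\le t_k$.

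The vectors $g^j$ are independent of $x$. So $|Y_k|$ is binomial with mean at least $2me^{-b_k-C_6(k+1)^2}$, where $C_6$ does not depend on $C_5$. Once $C_5$ is fixed, choose $C_4$ so that $b_k+C_6(k+1)^2\le\kappa^k(\ell+C_4)$ for all $k$. Under (5.7), the mean is then at least $2\ln m$. By Chernoff's bound, with high probability,
$$|Y_k|\ge me^{-b_k-C_6(k+1)^2}\qquad\text{for all $k$ satisfying (5.7)}.\tag{5.10}$$

*Step 3: these entries remain unselected.* We show by induction, for $k$ satisfying (5.7), that every $k$-quiet index with $|x_i|\le t_k$ lies in $Z_k$. This is trivial for $k=0$. If it holds for $k$, then $\emptyset\ne Y_k\subseteq S\cap Z_k\subseteq D_k$, and so $\lambda_k>0$.

On $D_k$ we have $x^{k+1}=Gh^k$, so $\|x^{k+1}_{D_k}\|\le2\sigma_k$ by (3.3). Taking norms over $Y_k$ in (5.8), and using (5.9) and $|Y_k|\le m$, we obtain
$$|\omega_k|\,\vartheta t_k\sqrt{|Y_k|}\le2\sigma_k+\tfrac13\lambda_k\sqrt{|Y_k|}\le C\lambda_k\sqrt m .$$
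Since $t_{k+1}/t_k=e^{-b_k/2-aC_5(k+1)^2}$, (5.10) gives
$$|\omega_k|t_{k+1}\le C\lambda_ke^{(C_6/2-aC_5)(k+1)^2}\le\lambda_k/3$$
for $C_5$ large. Every $(k+1)$-quiet index with $|x_i|\le t_{k+1}$ thus lies in $Z_k$ and has $|x_i^{k+1}|\le2\lambda_k/3$. It therefore lies in $Z_{k+1}$, which completes the induction.

It follows that $\sigma_k\ge\vartheta t_k\sqrt{|Y_k|}>0$. By (5.10), $\rho_k\le b_k+C(k+1)^2\le\kappa^k(\ell+C)$. ∎

### 5.3. The number of steps

**Theorem 5.5.** *Consider NST+HT+FB in setting (N) or HTP in setting (H), with the random signal of Section 2. There are constants $C_0,C_1$ with the following property. Suppose that $M\ge C_0s\ln(eN/s)$, and put*
$$m=\frac M{\ln(eN/s)},\qquad\nu=\log_{1+\beta/2}\frac{\ln m}{\ln(m/s)},\qquad\Delta=C_1\frac{\ln\ln(m/s)}{\ln(m/s)}.$$
*Then $\Delta<1/2$, and with high probability the number of steps to exact recovery satisfies*
$$\nu-\Delta<n\le\nu+1+\Delta .$$
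*In particular, $n$ is concentrated on at most two consecutive integers. Moreover, with high probability, for all $0\le k\le\nu-\Delta$,*
$$\frac{\|x-u^k\|}{\|x\|}=\Big(\frac sm\Big)^{\left(\frac12+\frac1\beta\right)\left((1+\beta/2)^k(1+\Delta_k)-1\right)}\qquad\text{with }|\Delta_k|\le\Delta .$$

**Proof.** Since $\ell\le\ln m$, we have $\ln\ln m\le(\ln\ell/\ell)\ln m$. If $k\le\bar k$ and $\sigma_k>0$, Lemma 5.3 therefore gives
$$\kappa^k\le\kappa^\nu\,\frac{1+C\ln\ell/\ell}{1-C\ln\ell/\ell}.$$
Hence $k\le\nu+\Delta$ when $C_1$ is large. Choosing $C_0$ after $C_1$ ensures $\Delta<1/2$. It follows that $\sigma_{\bar k}=0$, and the case $k=n-1$ gives $n\le\nu+1+\Delta$.

If $0\le k\le\nu-\Delta$, then for $C_1$ large,
$$\kappa^k(\ell+C_4)\le\kappa^{-\Delta}(1+C_4/\ell)\ln m\le(1-\ln\ell/\ell)\ln m .$$
So (5.7) holds and $\sigma_k>0$. This gives $n>\nu-\Delta$.

For these $k$, Lemmas 5.3 and 5.4 give $|\rho_k-\kappa^k\ell|\le C\kappa^k\ln\ell$. The error formula follows, since $\|x-u^k\|$ is comparable to $\sigma_k$ and $\|x\|$ is comparable to $\sqrt s$. ∎

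**Remark 5.6.** Let the signal be Gaussian. If $M/N$ and $s/N$ are fixed, with $s/N$ small enough, then with high probability
$$n=\frac{\ln\ln s}{\ln(3/2)}+O(1).$$
If instead $s=m^{b+o(1)}$ with $1-(2/3)^{k-1}<b<1-(2/3)^k$, then $\Delta\to0$ and $n=k$ with high probability. Thus the critical sparsities for one, two and three steps are $m^{1/3}$, $m^{5/9}$ and $m^{19/27}$.

## 6. The number of iterations for general matrices

The following example shows that the $O(\ln s)$ bound of [8, Section 5.2] has the right order under its own hypothesis, however small the isometry constants are.

**Proposition 6.1.** *Fix $0<\eta\le1/6$. For each $s$ there are a matrix $A$ with $AA^*=I$ and $\delta_{3s}=\gamma_{3s}\le3\eta$, and a support $S$ of size $s$, with the following property. For a standard Gaussian signal on $S$, with high probability, both NST+HT+FB and HTP need*
$$n\ge c\,\frac{\ln s}{\ln(1/\eta)}$$
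*steps, where $c>0$ is absolute. These matrices satisfy $\delta_{2s}^2+2\gamma_{3s}^2<1$.*

**Proof.** Let $b=\lceil3s/\eta\rceil$. Take $s$ disjoint blocks, each consisting of an index $i\in S$, a twin $i'$, and $b$ further indices. Let $v_i$ be the unit vector on the block of $i$ with entries $\sqrt\eta$ at $i$ and $i'$, and $\sqrt{(1-2\eta)/b}$ elsewhere. Let the rows of $A$ be an orthonormal basis of the orthogonal complement of all the $v_i$. The two algorithms then coincide, and $K=G=I-\sum_iv_iv_i^*$. Hence $\delta_{3s}=\gamma_{3s}\le2\eta+3s/b\le3\eta$.

The equation $(Kh^k)_{T_k}=0$ gives
$$\langle v_i,h^k\rangle=\frac{\sqrt\eta\,x_i\,\mathbf 1_{i\in D_k}}{1-\|(v_i)_{T_k}\|^2}.$$
Therefore $x_i^{k+1}=(1-\eta_i)x_i$ and $x_{i'}^{k+1}=-\eta_ix_i$, where $\eta_i\in[\eta,2\eta]$ for $i\in D_k$ and $\eta_i=0$ otherwise.

By Chernoff's bound, with high probability $cj/s\le x_{(j)}\le Cj/s$ for all $\sqrt s\le j\le2s/3$. Put $j=\lfloor c'\eta d_k\rfloor$ with $c'$ a small absolute constant, and suppose that $j\ge\sqrt s$. At least $d_k/2$ indices of $D_k$ have $|x_i|\ge cd_k/(2s)$. Their twins have $|x^{k+1}_{i'}|\ge c\eta d_k/(2s)$. On the other hand, the $j$ smallest entries of the signal have
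$$|x_i^{k+1}|\le|x_i|\le Cj/s<c\eta d_k/(2s).$$
So either all these $j$ entries are missed, or all those twins are selected. In both cases $d_{k+1}\ge j$.

Starting from $d_0=s$, we obtain $d_k\ge(c'\eta/2)^ks$ as long as the right side is at least $\sqrt s$. This proves the claim. ∎

## 7. Conclusions

For a Gaussian signal, the worst-case number of steps of NST+HT+FB over matrices with small isometry constants is of order $\ln s$. For a Gaussian matrix it is at most of order $\ln\ln s$, and Theorem 5.5 determines it to within one step. The order of convergence, $1+\beta/2$, depends only on the behaviour of the signal distribution near zero, and it is the same for HTP.

The results concern noiseless measurements, and the constant $C_0$ has not been optimized. For NST+HT+FB they require $M/N$ to stay away from $0$ and $1$. Lemma 4.2 uses no feature of thresholding, so it may also apply to other iterations that alternate discrete choices with exact linear solves.
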